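# Midpoint Adaptive Search in Monte Carlo Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure adaptive search moves at each step to a uniformly distributed point of the improving region. Its iteration count grows linearly with the dimension $n$, even on quadratic programs. We show that moving to the midpoint of two such points removes the dimension from the bound for large classes of convex programs. For an unconstrained, smooth, strongly convex objective with condition number $\kappa$, an $m$-fold improvement is reached with probability $1-\alpha$ within $\lceil 2\sqrt\kappa\,\ln(m/\alpha)\rceil$ iterations. For an unconstrained convex polynomial of degree $d$ with bounded level sets, $\lceil 2d^2\ln(m/\alpha)\rceil$ iterations suffice, whatever the conditioning. On arbitrary convex programs the linear bound is retained. We also prove that, for $\kappa$ between an absolute constant and $n$, the order $\sqrt\kappa\ln m$ is optimal among all methods that use function values, gradients, and uniform points of level sets already reached. Throughout, generating a uniform point counts as one operation.

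---

Patel, Smith and Zabinsky [1988] introduced pure adaptive search as an idealized Monte Carlo method. Each of its iterates is uniform on the set of feasible points at least as good as the previous iterate. Their main theorem states that on a convex program in $n$ variables

$$2(n+1)\ln\big(m(1+1/\sqrt\alpha)\big) \tag{1}$$

iterations reduce the error $m$-fold with probability at least $1-\alpha$. Zabinsky and Smith [1992] extended the linear bound to Lipschitz programs. The number of iterates above a given level has a Poisson law, whose mean is the logarithm of a volume ratio (Zabinsky and Smith [1992], Schmeiser and Wang [1995]). For $|x|^2$ on the unit ball this mean is $(n/2)\ln m$. The factor $n$ therefore cannot be removed by a better analysis, or by assuming smoothness and good conditioning. The algorithm has to change.

Several variants are known. Dabbene, Shcherbakov and Polyak [2010] keep the best of many uniform points, and Bertsimas and Vempala [2004] cut through their average. Kalai and Vempala [2006] replace uniform by Boltzmann distributions and need about $\sqrt n$ phases. Reaume, Romeijn and Smith [2001] implement pure adaptive search by a Markov chain. All of these bounds grow with $n$. So does the complexity of methods that use function values alone (Dorn et al. [2026]).

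This paper analyzes a very small change: draw two points from the improving region and take their midpoint. Averaging good points is an old device, known in evolution strategies as intermediate recombination. Beyer [1995] and Meunier et al. [2020] analyzed its benefit on spherical objectives. What is new here, to our knowledge, is a guarantee for general classes of convex programs, together with a matching lower bound.

The main result replaces (1) by

$$\left\lceil \frac{\ln(m/\alpha)}{\frac1{n+1}+\frac1{2\sigma}}\right\rceil ,$$

where $\sigma\in[1,\infty]$ is an affine invariant of the program. For unconstrained programs, $\sigma\le\sqrt\kappa$ when the condition number is $\kappa$, and $\sigma<d^2$ for polynomials of degree $d$. In the first case the midpoint attains the rate of the accelerated gradient method (Nesterov [2004]) without gradients, momentum or parameters. We give weaker bounds when constraints are present or only one curvature bound holds. For arbitrary convex programs we claim no improvement in order over (1). As in the original analysis, the cost of generating a uniform point is not addressed.

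## 1. Midpoint Adaptive Search

Consider the program

$$\min f(x)\quad\text{subject to } x\in S, \tag{P}$$

where $S\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f$ is convex, bounded and nonconstant on $S$. We assume that the minimum $y_*$ is attained at a point $x_*$. Put $y^*=\sup_S f$ and $P_y=\{x\in S: f(x)\le y\}$. We write $\nu$ for volume and $|\cdot|$ for the Euclidean norm.

**Midpoint Adaptive Search.**

- *Step 0.* Set $k=0$ and $Y_0=y^*$.
- *Step 1.* Generate independent points $U$ and $U'$, uniformly distributed in $P_{Y_k}$.
- *Step 2.* Set $X_{k+1}=(U+U')/2$ and $Y_{k+1}=f(X_{k+1})$. Increase $k$ by one and return to Step 1.

If $Y_k=y_*$, the sequence is kept constant from then on. By convexity $Y_{k+1}\le Y_k$, so the regions are nested. An iteration uses two uniform points and one function value.

We keep the performance measure of Patel, Smith and Zabinsky:

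$$Z_k=\frac{Y_k-y_*}{y^*-y_*},\qquad K_{\alpha,m}=\min\{k:\Pr(Z_k\le 1/m)\ge1-\alpha\},$$

for $m>1$ and $0<\alpha<1$.

Call P *free* if $f$ is continuously differentiable on a neighborhood of $S$ and $f=y^*$ on the boundary of $S$. This is unconstrained minimization, with $S$ the level set of a starting point. For a free program let

$$D(x,x')=f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle .$$

The *asymmetry* $\sigma$ of P is the least number in $[1,\infty]$ such that $D(x',x)\le\sigma D(x,x')$ for all $x,x'\in S$. Its reciprocal is the symmetry coefficient of Bauschke, Bolte and Teboulle [2017]. If P is not free we set $\sigma=\infty$.

## 2. A One-Step Comparison with Pure Adaptive Search

The point $U$ in Step 1 is the one that pure adaptive search would choose. To compare it with the midpoint we need two facts. The first is due to Patel, Smith and Zabinsky, and the second is the divergence theorem.

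**Lemma 2.1:** Let $y_*<y\le y^*$, and let $U$ be uniform on $P_y$.

(i) $Ef(U)-y_*\le \frac n{n+1}(y-y_*)$.

(ii) If P is free, then $E\nabla f(U)=0$.

*Proof:* For $0\le\tau\le1$, the set $x_*+\tau(P_y-x_*)$ has volume $\tau^n\nu(P_y)$, and on it $f-y_*\le\tau(y-y_*)$. Hence

$$Ef(U)-y_*\le(y-y_*)\int_0^1(1-\tau^n)\,d\tau,$$

which is (i). If P is free, then $f=y$ on the boundary of $P_y$. Thus $\partial_i f$ integrates to zero on every chord of $P_y$ parallel to the $i$th axis, and Fubini's theorem gives (ii). ∎

**Theorem 2.2:** Let $y_*<y\le y^*$, and let $U,U'$ be independent and uniform on $P_y$. Then

$$Ef\Big(\frac{U+U'}2\Big)-y_*\le\Big(1-\frac1{2\sigma}\Big)\big(Ef(U)-y_*\big).$$

*Proof:* For $\sigma=\infty$ this is convexity, so let $\sigma<\infty$. Since

$$D(x,x')+D(x',x)=\langle\nabla f(x)-\nabla f(x'),x-x'\rangle,$$

we have

$$(1+1/\sigma)D(x,x')\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\le(1+\sigma)D(x,x'). \tag{2}$$

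Put $X=(U+U')/2$, and apply the right inequality of (2) to $(U,X)$ and to $(U',X)$. The terms containing $\nabla f(X)$ cancel, leaving

$$f(U)+f(U')-2f(X)=D(U,X)+D(U',X)\ge\frac{\langle\nabla f(U)-\nabla f(U'),U-U'\rangle}{2(1+\sigma)}. \tag{3}$$

By independence and Lemma 2.1(ii), $E\langle\nabla f(U),U'-x_*\rangle=0$. Therefore

$$E\langle\nabla f(U),U-U'\rangle=E\langle\nabla f(U),U-x_*\rangle. \tag{4}$$

The point $x_*$ is interior to $S$, so $\nabla f(x_*)=0$. By the left inequality of (2), the right side of (4) is at least $(1+1/\sigma)(Ef(U)-y_*)$. The numerator in (3) has twice the expectation in (4). Hence

$$2Ef(U)-2Ef(X)\ge\frac1\sigma\big(Ef(U)-y_*\big).\qquad∎$$

Identity (4) is the reason the dimension disappears. On average, the direction from one uniform point to another is as good a descent direction as the direction to the unknown optimum.

The next lemma collects elementary estimates of $\sigma$. We say that $f$ has *condition number at most* $\kappa$ if $f-\frac\mu2|x|^2$ and $\frac{\kappa\mu}2|x|^2-f$ are convex for some $\mu>0$.

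**Lemma 2.3:** Let P be free.

(i) If $f$ is quadratic, then $\sigma=1$.

(ii) If $f$ has condition number at most $\kappa$ on $S$, possibly after an invertible affine change of variables, then $\sigma\le\sqrt\kappa$.

(iii) If $f$ is a polynomial of degree $d$, then $\sigma\le d^2-1$.

*Proof:* Let $\varphi(\tau)=f(x'+\tau(x-x'))$. In all three cases $\varphi'$ is Lipschitz, and

$$D(x,x')=\int_0^1(1-\tau)\varphi''(\tau)\,d\tau,\qquad D(x',x)=\int_0^1\tau\varphi''(\tau)\,d\tau .$$

In (i), $\varphi''$ is constant, so the two integrals agree.

In (ii), $a\le\varphi''\le\kappa a$ almost everywhere, for some $a\ge0$. With $\tau_0=\sqrt\kappa/(1+\sqrt\kappa)$,

$$\frac{D(x',x)-\sqrt\kappa\,D(x,x')}{1+\sqrt\kappa}=\int_0^1(\tau-\tau_0)\varphi''(\tau)\,d\tau\le\frac a2\big(\kappa(1-\tau_0)^2-\tau_0^2\big)=0 .$$

In (iii), the polynomial $\psi(\tau)=\varphi(\tau)-\varphi(0)-\tau\varphi'(0)$ takes values in $[0,\psi(1)]$ on $[0,1]$. The Markov inequality for polynomials states that $\max|q'|\le2d^2\max|q|$ on $[0,1]$ when $\deg q\le d$. Applied to $q=\psi-\psi(1)/2$, it gives $\psi'(1)\le d^2\psi(1)$. This says that $D(x,x')+D(x',x)\le d^2D(x,x')$. ∎

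The inequality that defines $\sigma$ is preserved by sums and by composition with affine maps. For example, take a free program with objective $\sum_i\phi_i(\langle a_i,x\rangle)$, where each $\phi_i$ has condition number at most $\kappa$. Then $\sigma\le\sqrt\kappa$, however ill conditioned the vectors $a_i$ are.

## 3. Analytic Performance Bounds for Midpoint Adaptive Search

We now iterate the one-step comparison.

**Theorem 3.1:** For every convex program P,

$$EZ_k\le\Big[\frac n{n+1}\Big(1-\frac1{2\sigma}\Big)\Big]^k
\qquad\text{and}\qquad
K_{\alpha,m}\le\left\lceil \frac{\ln(m/\alpha)}{\frac1{n+1}+\frac1{2\sigma}}\right\rceil .$$

*Proof:* Conditionally on $Y_k$, apply Theorem 2.2 and then Lemma 2.1(i). The first bound follows by induction. The second follows from

$$\Pr(Z_k>1/m)\le m\,EZ_k\le m\exp\Big(-\frac k{n+1}-\frac k{2\sigma}\Big).\qquad∎$$

For $m\ge2$ this iteration bound is below (1), even when $\sigma=\infty$. Lemma 2.3 now gives the following.

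**Corollary 3.2:** For a free program in any dimension, $K_{\alpha,m}\le\lceil2\sqrt\kappa\ln(m/\alpha)\rceil$ if the condition number is at most $\kappa$. If $f$ is a polynomial of degree $d$, then $K_{\alpha,m}\le\lceil2(d^2-1)\ln(m/\alpha)\rceil$.

Table 1 compares the bounds at the accuracy used in the original paper.

| Dimension $n$ | Bound (1) | Quadratic | Degree 4 | $\kappa=10^4$ |
|---:|---:|---:|---:|---:|
| 10 | 357 | 32 | 149 | 193 |
| 100 | 3,276 | 37 | 427 | 1,237 |
| 1,000 | 32,460 | 37 | 537 | 3,071 |
| 10,000 | 324,301 | 37 | 551 | 3,612 |
| all $n$ | unbounded | 37 | 553 | 3,685 |

*Table 1. Iteration bounds for $\alpha=.01$ and $m=10^6$. The last three columns apply Theorem 3.1 to free programs; each of their iterations uses two uniform points.*

The iterates depend only on the level sets, so Theorem 3.1 may also be applied to any strictly increasing convex transform of $f$. The cone $f(x)=|x|$ on the unit ball is a stochastically worst case for pure adaptive search. Applying the theorem to $f^2$ gives $EZ_k^2\le2^{-k}$. Thus 47 midpoint iterations reach the accuracy of Table 1 on this cone in every dimension.

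The next theorem treats programs for which $\sigma$ may be infinite. Parts (a) and (b) allow arbitrary convex constraints and nonsmooth objectives. Fix any norm $\|\cdot\|$. Let $\delta$ be the diameter of $S$ in this norm, and let $r$ be the radius of the norm ball whose volume is $\nu(S)$. Put $\Delta=y^*-y_*$.

**Theorem 3.3:**

(a) Suppose that for some $\mu>0$ and all $x,x'\in S$,
$$f\Big(\frac{x+x'}2\Big)\le\frac{f(x)+f(x')}2-\frac\mu8\|x-x'\|^2.$$
Then $K_{\alpha,m}\le\frac{24\Delta}{\mu r^2}\,m\ln(e/\alpha)+2$.

(b) If in addition $f(x)-y_*\le\frac L2\|x-x_*\|^2$ on $S$, then $K_{\alpha,m}\le\big\lceil12\frac{L\delta^2}{\mu r^2}\ln(m/\alpha)\big\rceil$.

(c) If instead P is free and $D(x,x')\le\frac L2\|x-x'\|^2$ on $S$, then $K_{\alpha,m}\le\frac{4L\delta^2}{\Delta}\,m\ln(e/\alpha)+2$.

*Proof:* Condition on $Y_k>y_*$. Suppose that $P_{Y_k}$ contains $x_*+\lambda(S-x_*)$. Then $\Pr(\|U-U'\|\le\tau\lambda r)\le\tau^n$, so

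$$E\|U-U'\|^2\ge\frac n{n+2}\lambda^2r^2\ge\frac{\lambda^2r^2}3 .$$

Under the hypothesis of (a), the expected decrease of $Y_k$ is therefore at least $\mu\lambda^2r^2/24$.

In (b) we may take $\lambda^2=2\Delta Z_k/(L\delta^2)$, which is at most 1. The expected contraction factor is then at most $1-\mu r^2/(12L\delta^2)$, and we conclude as in Theorem 3.1.

In (a) we may take $\lambda=Z_k$. With $B=24\Delta/(\mu r^2)$ this gives

$$E(Z_{k+1}\mid Z_k)\le Z_k-Z_k^2/B. \tag{5}$$

In (c), the function $g(\tau)=Y_k-f(U+\tau(U'-U))$ is concave and nonnegative on $[0,1]$. Hence $g(1/2)\ge g(\tau)/2$. By (4) and convexity,

$$Ef(U+\tau(U'-U))-y_*\le(1-\tau)(Ef(U)-y_*)+L\delta^2\tau^2/2 .$$

Thus $Eg(\tau)\ge\tau\Delta Z_k-L\delta^2\tau^2/2$. Choosing $\tau=\Delta Z_k/(L\delta^2)\le1/2$ gives (5) with $B=4L\delta^2/\Delta$.

It remains to solve (5). Jensen's inequality gives $EZ_{k+1}\le EZ_k-(EZ_k)^2/B$, and so $EZ_k\le B/k$. The quantity $E(Z_k;Z_k>1/m)$ is therefore at most $1/m$ when $k=\lceil Bm\rceil$. By (5) and the monotonicity of $Z_k$, each further step multiplies it by at most $1-1/(Bm)$. After $\lceil Bm\ln(1/\alpha)\rceil$ further steps it is at most $\alpha/m$, which implies $\Pr(Z_k>1/m)\le\alpha$. ∎

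These bounds depend on $n$ only through the ratios displayed. For a cube in the Euclidean norm, $\delta^2/r^2\le2\pi e$. So if $f$ has condition number at most $\kappa$ and its unconstrained minimizer lies in the cube, then $K_{\alpha,m}\le\lceil205\,\kappa\ln(m/\alpha)\rceil$ in every dimension.

## 4. A Worst Case Problem for All Adaptive Searches

One may ask whether a cleverer use of uniform points, perhaps combined with gradients, would improve on $\sqrt\kappa$. The classical lower bound for gradient methods does not decide this. Its examples are quadratic, and Theorem 3.1 solves those at a rate independent of $\kappa$.

Let $f$ be defined on $\mathbb R^n$, with $S=\{f\le y^*\}$. A *search method* is any randomized procedure that is told $n,\kappa,m,y^*$ and makes calls of two kinds.

- An *evaluation* at a chosen point returns $f$ and $\nabla f$ there.
- A *draw* returns an independent uniform point of $\{f\le t\}$. The method chooses $t$, which must be at least the minimum of $y^*$ and all values evaluated so far.

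The method succeeds when it evaluates a point of standardized value at most $1/m$. Pure and midpoint adaptive search are both search methods.

**Theorem 4.1:** There are absolute constants $c,C>0$ with the following property. Let $\min(n,\kappa)\ge C$ and $m\ge5$. For every search method there is a free program in $\mathbb R^n$, with condition number at most $\kappa$, on which the probability of success within

$$c\sqrt{\min(n,\kappa)}\,\ln m$$

calls is at most $1/4$.

For $C\le\kappa\le n$ and fixed $\alpha\le1/2$, the first bound of Corollary 3.2 is therefore optimal up to a constant factor. We make no attempt to obtain good constants.

The construction uses three known devices: the staircase of hidden linear functions of Nemirovski [1994], local smoothing as in Guzmán and Nemirovski [2015], and a wall function in the spirit of Bubeck et al. [2019]. The new task is to show that a draw uncovers only a bounded number of stairs on average.

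**The program.** Fix integers $h\ge300$ and $R\ge1$, and put

$$\Lambda=100h,\quad \ell=\Lambda^2,\quad \mu=10^{-6}/h,\quad\beta=10^{-5},\quad b_i=3-i/h\ \ (1\le i\le h).$$

Assume $n\ge2\ell$, and write points as $w=(x,v)\in\mathbb R^\ell\times\mathbb R^{n-\ell}$. Define a norm and its Moreau envelope by

$$A(w)=\frac{\|x\|_1}\Lambda+\frac{\|x\|_\infty}{100}+|v|,\qquad W(w)=\min_{w'}\Big\{A(w')+\frac h2|w-w'|^2\Big\}.$$

The norm $A$ is 2-Lipschitz. Hence $W$ is convex, $\nabla W$ is $h$-Lipschitz, and

$$|\nabla W|\le2,\qquad \max(0,A-2/h)\le W\le A. \tag{6}$$

Let the *labels* $\pi(s,i)$, for $0\le s<R$ and $1\le i\le h$, be independent and uniform on $\{1,\dots,\ell\}$. Let $p^s\in\mathbb R^\ell\times\{0\}$ have coordinates $p^s_q=\max\{b_i:\pi(s,i)=q\}$, an empty maximum being 0. Then

$$\|p^s\|_1\le3h,\qquad |p^s|^2\le9h,\qquad A(p^s)\le0.06 .$$

Put $a_0=0$, $a_{s+1}=a_s+\beta^sp^s$, and $w^s=(x^s,v^s)=(w-a_s)/\beta^s$. The *pieces of stage $s$* are

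$$Q_{s,0}=\beta^{2s}\Big[\frac\mu2|w^s|^2-1+W(w^s)\Big],\qquad Q_{s,i}=\beta^{2s}\Big[\frac\mu2|w^s|^2-1+b_i-x^s_{\pi(s,i)}\Big].$$

We call $Q_{s,0}$ the *wall*. The last stage, $s=R$, has only a wall. With $\eta_s=\beta^{2s}/(2h)$, the objective is the smoothed maximum

$$f(w)=\min_{\theta\in\mathbb R}\Big\{\theta+\sum_{s,i}\frac{(Q_{s,i}(w)-\theta)_+^2}{2\eta_s}\Big\}. \tag{7}$$

The minimizer $\theta$ is the unique number for which the weights $\lambda_{s,i}=(Q_{s,i}-\theta)_+/\eta_s$ sum to 1. It follows that $\nabla f=\sum\lambda_{s,i}\nabla Q_{s,i}$, and that for every piece

$$Q_{s,i}-\eta_s\le\theta\le f\le\max Q. \tag{8}$$

Call a piece *inactive* at $w$ if its value is less than $\theta$, and *active* otherwise. Deleting pieces never increases $f$. Deleting inactive pieces changes neither $f(w)$ nor $\nabla f(w)$.

Shifting $\theta$ by $\frac\mu2|w|^2$ in (7) shows that $f-\frac\mu2|w|^2$ is convex. The function $f$ depends on $v$ only through $|v|$, and increases with $|v|$. All these facts hold equally for any nonempty subfamily of the pieces.

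Let $M_s(w)=\max\{W(w^s),\max_i(b_i-x^s_{\pi(s,i)})\}$. Lemma A.1 in the Appendix shows that all stages after $s$ are inactive when $M_s\ge3/2$. It also shows that $f$ has condition number at most $3.4\cdot10^7h^2$, and that $-1\le\min f\le0$. We take $y^*=3$.

*Proof of Theorem 4.1:* We answer the calls while revealing the labels gradually. We may assume that the method never stops calling.

*The state.* The current stage $s$ is the first stage with an unrevealed label. Once all labels are revealed, calls are answered directly. During stage $s$ we use the coordinates $w^s$, divide function values by $\beta^{2s}$, and drop $s$ from the notation.

Let $J$ be the set of revealed indices of the stage, and let $j$ be the least unrevealed index. Form $f_J$ as in (7) from the earlier stages, the current wall, and the pieces indexed by $J$. This function is known, and $f_J\le f$. Define $M_J$ and $p^J$ like $M_s$ and $p^s$, using only the indices in $J$.

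We only ever ask whether a single label lies in a set determined by the history. Given the history, the unrevealed labels are therefore independent, each uniform on its set of remaining candidates. We reveal a label as soon as fewer than $\ell/2$ candidates remain.

Give each revealed label of the stage the score 1. Give each other label twice the fraction of its candidates that have been excluded. The total score $\Psi$ starts at 0, never decreases, and equals $h$ when the stage ends.

*Evaluations.* To *resolve* a point $w$, do the following.

1. While $M_J(w)<b_j+2/h$, reveal $\pi(j)$.
2. For each unrevealed $i$, ask whether $\pi(i)$ lies in $E_i=\{q:b_i-x_q\ge M_J(w)-1/h\}$, and reveal it if so. Here $M_J(w)$ has its value at the end of step 1.

If the stage ends, start again with the same point in the next stage. When the procedure finishes within a stage, the unrevealed pieces are inactive by (8), and the later stages are inactive by Lemma A.1. So $f(w)$ and $\nabla f(w)$ are known. Each evaluation is answered in this way.

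Suppose first that $A(w)<5$, so that $\|x\|_1\le5\Lambda$. At most $5\Lambda h=\ell/20$ coordinates have $|x_q|>1/h$. Each label revealed in step 1 avoids them with conditional probability at least $0.9$. When this happens, $M_J\ge b_j-1/h$ for the index $j$ just revealed, and the loop stops after at most two more labels. So step 1 reveals fewer than 4 labels on average. In step 2, $q\in E_i$ implies $|x_q|\ge(i-j+1)/h$. Hence $\sum_i|E_i|\le h\|x\|_1\le\ell/20$.

Suppose next that $A(w)\ge5$. Then step 1 does nothing, and $q\in E_i$ implies $|x_q|\ge A(w)-3-3/h\ge A(w)/3$. Hence $\sum_i|E_i|\le3h\Lambda\le\ell/20$.

In both cases the expected number of positive answers in step 2 is at most $0.1$, and the exclusions add at most $0.1$ to $\Psi$. Resolving a point therefore raises the score of any one stage by at most 5 in conditional expectation.

*Draws.* A draw at level $t$ is answered by repeated trials, each as follows.

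1. Reveal the first six unrevealed labels. If this ends the stage, begin the trial again in the next stage.
2. Generate $w=(x,v)$ uniformly in $\{f_J\le t\}$. Let $\hat w=(x,\hat v)$ be a point with $f_J(\hat w)=t$, so that $|\hat v|\ge|v|$.
3. Resolve $\hat w$ and then $w$. Accept $w$ if $f(w)\le t$.

For fixed labels, every proposal is uniform on a superset of $\{f\le t\}$. The accepted point therefore has exactly the required distribution, given the earlier calls.

We claim that a trial which reaches its second step is accepted with conditional probability at least $0.8$. Let $b$ be the value of $b_j$ before the six revelations. Put

$$\Gamma(\zeta)=\zeta-1+\frac\mu2\sum_q(p^J_q-\zeta)_+^2\qquad(\zeta\ge0). \tag{9}$$

Then $\Gamma'\ge1-3h\mu\ge3/4$ and $\Gamma(3)=2$.

A point $w'$ evaluated by the method during this stage has $M_J(w')\ge b$. It also has $|x'_q|\ge(p^J_q-M_J(w'))_+$ for all $q$. By (8),

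$$f(w')\ge\Gamma(M_J(w'))-1/h\ge\Gamma(b)-1/h .$$

In current units, $y^*\ge3$, and values evaluated in earlier stages are at least $\beta^{-2}$. Thus $t\ge\Gamma(b)-1/h$.

Lemma A.2 now shows that, with probability at least $0.9$,

$$M_J(\hat w)\ge b-4/h\ge b_j+2/h .$$

In that case the first step of resolving $\hat w$ does nothing. With conditional probability at least $0.9$, all answers in its second step are negative. Every piece omitted from $f_J$ is then inactive at $\hat w$, and $f(w)\le f(\hat w)=t$. This proves the claim.

*Counting.* A trial raises $\Psi$ by at most $6+5+5=16$ on average. Within one stage, a draw consists of at most one trial carried over from an earlier stage, and on average at most $1.25$ further trials. So each call raises $\Psi$ by at most 36 on average.

Let $T=\lfloor h/300\rfloor$. Call a stage *short* if it ends during the first $T$ calls that overlap it. This has probability at most $36T/h\le1/8$. With probability at least $3/4$, fewer than $R/2$ stages are short. On this event, more than $RT/2$ calls are completed before the last label is revealed.

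A point whose evaluation is completed in stage $s<R$ has $M_s\ge2+2/h$. By (8), its value in the original units is at least $\beta^{2s}$. Since $-1\le y_*\le0$, its standardized value is at least $\beta^{2(R-1)}/4$.

Take $R$ to be the largest integer with $\beta^{2(R-1)}\ge5/m$. Then $R\ge(\ln m)/25$, and none of these evaluations is a success. Take $h=\lfloor10^{-4}\sqrt{\min(n,\kappa)}\rfloor$ and $C=10^{13}$. Then $h\ge300$, $n\ge2\ell$, and the condition number is at most $\kappa$.

The probability of success within $RT/2$ calls, averaged over the labels, is at most $1/4$. The same bound therefore holds for some fixed choice of labels. ∎

## 5. Conclusion

On unconstrained convex programs of bounded asymmetry, the linear dependence on dimension in pure adaptive search comes from using the uniform points one at a time. Averaging them in pairs removes it. For condition numbers between an absolute constant and $n$, no other use of uniform points, values and gradients gains more than a constant factor at a fixed confidence level.

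We have not shown optimality for $\kappa>n$, for polynomials, or for the bounds of Theorem 3.3. All of the upper bounds count uniform points, so their practical value depends on how cheaply such points can be generated.

## Appendix

**Lemma A.1:** For every choice of labels, the function (7) has the following properties.

(i) If $M_s(w)\ge3/2$, then all pieces of later stages are inactive at $w$.

(ii) If $A(w^s)\le100$, then all pieces of earlier stages are less than $Q_{s,0}(w)-\eta_s$.

(iii) $-1\le\min f\le0$.

(iv) The condition number of $f$ is at most $34h/\mu=3.4\cdot10^7h^2$.

*Proof:* Let $H_s$ be the largest piece of stage $s$ at $w$. For $s<R$, put $B=A(w^s-p^s)=\beta A(w^{s+1})$. From (6), $A(p^s)\le0.06$ and $b_i\le p^s_{\pi(s,i)}$ we get

$$B-0.1\le M_s\le0.06+100B. \tag{10}$$

Let $\tilde Q$ be either $H_{s+1}$ or $Q_{s+1,0}$. Correspondingly, let $\tilde M$ be $M_{s+1}$ or $W(w^{s+1})$. Then $0\le\tilde M\le3+100B/\beta$, and

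$$\beta^{-2s}(H_s-\tilde Q)=M_s-1+\mu\langle w^s-p^s,p^s\rangle+\frac\mu2|p^s|^2+\beta^2(1-\tilde M).$$

Since $|\langle w^s-p^s,p^s\rangle|\le300hB$, it follows that

$$\big|\beta^{-2s}(H_s-\tilde Q)-(M_s-1)\big|\le(B+1)/500. \tag{11}$$

(i) If $M_s\ge3/2$, then (10) and (11) give $H_{s+1}\le H_s-0.4\beta^{2s}<H_s-\eta_s$. Also $B\ge0.0144$, so $A(w^{s+1})\ge1440$ and $M_{s+1}\ge3/2$. Induction and (8) give (i).

(ii) If $A(w^{s+1})\le100$, then $B\le0.001$ and $M_s\le0.16$. By (11), $H_s\le Q_{s+1,0}-0.8\beta^{2s}$. Also $A(w^s)\le0.061$, so downward induction gives (ii).

(iii) At $w=a_R$ the largest piece is $Q_{R,0}=-\beta^{2R}$, by (ii). So $f(a_R)\le0$. Everywhere, $f\ge Q_{R,0}-\eta_R\ge-1$.

(iv) Fix $w$. Let $s'$ be the first stage with $M_{s'}\ge3/2$, or $R$ if there is none. The stages after $s'$ are inactive by (i). If $s'\ge1$, then $M_{s'-1}<3/2$, so the stages before $s'-1$ are inactive by (6) and (ii). Thus all active pieces belong to two consecutive stages, say $s$ and $s+1$. Within a stage the active pieces have distinct labels, because two pieces with the same label differ by at least twice the value of $\eta$ for that stage.

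Let $g=\mu(w-a_{s+1})$, and let $e_q$ denote the coordinate vectors. For pieces of stage $s$, the vector $\nabla Q-g$ equals $\beta^s(\mu p^s-e_{\pi(s,i)})$ or $\beta^s(\mu p^s+\nabla W)$. For pieces of stage $s+1$, it equals $-\beta^{s+1}e_{\pi(s+1,i)}$ or $\beta^{s+1}\nabla W$. Hence, for any unit vector $u$,

$$\sum_{\text{active}}\frac{\langle\nabla Q-g,u\rangle^2}{\eta}\le2h\big[18h(h+1)\mu^2+2(1+4)+(1+4)\big]\le32h .$$

To bound $f(w+\tau u)$, use the trial value $\theta+\tau\langle g,u\rangle$ in (7), where $\theta$ is the minimizer at $w$. For small $|\tau|$ the inactive pieces contribute nothing. So $f(w+\tau u)$ is at most

$$\theta+\tau\langle g,u\rangle+\sum_{\text{active}}\frac1{2\eta}\Big(Q(w)-\theta+\tau\langle\nabla Q-g,u\rangle+\frac{\mu+h}2\tau^2\Big)^2 .$$

This polynomial equals $f(w)$ at $\tau=0$. Its second derivative there is at most $32h+\mu+h\le34h$. Along every line, the continuous function $17h|w|^2-f$ therefore has nonnegative lower symmetric second derivative at every point, and so it is convex. Since $f-\frac\mu2|w|^2$ is convex, (iv) follows. ∎

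**Lemma A.2:** Use the coordinates and units of the current stage, and let $\Gamma$ be as in (9). Let $2\le b\le3$ and $t\ge\Gamma(b)-1/h$. Let $(x,v)$ be uniform on $\{f_J\le t\}$, and let $\hat w=(x,\hat v)$ satisfy $f_J(\hat w)=t$. Then

$$\Pr\big(M_J(\hat w)\ge b-4/h\big)\ge0.9 .$$

*Proof:* We have $t\ge1-1/h>\min f_J$, so the level set is a convex body. Since $|x|^2\le\|x\|_1\|x\|_\infty$, we have $\frac\mu2|w|^2\le A(w)^2/200$. At points with $A<5$ this is at most $1/8$, and the earlier stages are inactive there by Lemma A.1(ii).

Let $t\ge3$. If $A(\hat w)\ge5$, then $M_J(\hat w)\ge3$ by (6). Otherwise (8) gives $t\le1/8-1+M_J(\hat w)$, and again $M_J(\hat w)\ge3$.

From now on let $t<3$. By (6) and (8), $A<5$ on the whole level set. Its slice over $x$ is a ball of radius $\rho(x)=|\hat v|\le5$, so the density of $x$ is proportional to $\rho(x)^{n-\ell}$. Extended by zero, $\rho$ is continuous, because $f_J(x,v)\ge f_J(x,0)+\frac\mu2|v|^2$. Define

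$$\zeta(x)=t+1-\frac\mu2|x|^2-\frac1h,\qquad o_q(x)=|x_q|-\big(p^J_q-\zeta(x)\big)_+ .$$

On the level set $\zeta>0$. By (8) and $\mu\rho^2/2<1/(2h)$, we have $M_J(\hat w)\ge\zeta(x)$. We show that the overshoots $o_q$ are small, and deduce that $\zeta$ is large.

Suppose that $\rho(x)>0$ and $o_q(x)\ge1/\Lambda$. Let $\lambda_0$ and $\lambda_i$ be the weights of the wall and of the revealed pieces at $\hat w$. Then

$$\partial_qf_J=\mu x_q+\lambda_0\,\partial_qW-\sum_{i\in J:\,\pi(i)=q}\lambda_i .$$

If $x_q<0$, the last term is nonpositive, like $x_q$. If $x_q>0$, each revealed piece with label $q$ has $b_i-x_q\le\zeta$, so its value is less than $t-1/(2h)$. Only the current stage is active, so (7) gives $\theta\ge t-1/(4h)$. These pieces are therefore inactive, and the last term vanishes.

Next, $\operatorname{sign}(x_q)\,\partial_qW\ge1/\Lambda$. To see this, take $x_q\ge1/\Lambda$ by symmetry, and let $w'$ attain the minimum defining $W(\hat w)$. Then $\nabla W=h(\hat w-w')$ is a subgradient of $A$ at $w'$. Its $q$th coordinate is at least $1/\Lambda$ if $x'_q>0$, and at least $hx_q$ otherwise.

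It follows that

$$\operatorname{sign}(x_q)\,\partial_qf_J\ge\frac{\mu+\lambda_0}\Lambda,\qquad 0<\rho\,\frac{\partial f_J}{\partial|v|}\le\mu\rho^2+2\lambda_0\rho\le25(\mu+\lambda_0).$$

By implicit differentiation, $\ln\rho$ decreases in $|x_q|$ at rate at least $1/(25\Lambda)$. Since $n-\ell\ge\Lambda^2$, the logarithm of the density decreases at rate at least $\Lambda/25$.

Now fix the other coordinates and the sign of $x_q$. On the relevant range $0\le|x_q|\le500$, the function $o_q$ starts at a nonpositive value and increases with slope between $1-500\mu$ and 1. Beyond the point where it reaches $1/\Lambda$, the density decays at the rate just found. Hence $o_q^+$ is stochastically at most $(1+25\xi)/\Lambda$, where $\xi$ is a standard exponential variable. In particular,

$$Eo_q^+\le26/\Lambda,\qquad E(o_q^+)^2\le1301/\Lambda^2 .$$

Since $|x_q|\le(p^J_q-\zeta)_+ +o_q^+$, we have

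$$\frac\mu2|x|^2\le\frac\mu2\sum_q(p^J_q-\zeta)_+^2+\Xi,\qquad \Xi=3\mu\sum_{q:\,p^J_q>0}o_q^++\frac\mu2\sum_q(o_q^+)^2 .$$

Here $E\Xi\le\mu(78h/\Lambda+651)\le10^{-3}/h$. So $\Xi\le1/h$ with probability at least $0.9$. On that event,

$$\Gamma(\zeta)\ge\zeta-1+\frac\mu2|x|^2-\frac1h=t-\frac2h\ge\Gamma(b)-\frac3h .$$

As $\Gamma'\ge3/4$, we conclude that $M_J(\hat w)\ge\zeta\ge b-4/h$. ∎
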